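# Positive Definiteness of Partitionable Kernels Is Undecidable at Hidden Degree Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitionable kernels are string kernels from which mapping kernels can be computed by dynamic programming, at a cost governed by their hidden degree. Those of hidden degree two have known normal forms. In this paper, we ask up to which hidden degree one can tell whether a kernel is positive definite, and we show that the answer is exactly two. For hidden degree two, we give a necessary and sufficient condition that can be checked in polynomial time. For hidden degree three, no algorithm exists, even for a signed sum of three product kernels: it is undecidable whether symmetric rational matrices $B,C$ of a fixed size satisfy $I+B^{\otimes k}\succeq C^{\otimes k}$ for all $k$. It is also undecidable whether one positive definite kernel of hidden degree two dominates another, even when each is a sum of two positive definite product kernels.

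## 1. Introduction

A kernel for structured data should be cheap to evaluate, and its designer should be able to verify that it is positive definite. The mapping kernel (Shin & Kuboyama, 2008), which extends the convolution kernel (Haussler, 1999), passes both tasks to an inner kernel $\kappa$:

$$K(x,y)=\sum_{(x',y')\in M_{x,y}}\kappa(x',y'). \tag{1}$$

For example, $M_{x,y}$ may consist of all pairs of equally long subsequences of strings $x$ and $y$. The customary inner kernel is the *product kernel*

$$\kappa_A(x',y')=\prod_{i}A(x'_i,y'_i),$$

where the matrix $A$ compares characters. It is positive definite if and only if $A$ is positive semidefinite, written $A\succeq0$.

Shin (2011) showed that dynamic programming remains available for the much larger class of *partitionable kernels*. This class is graded by the *hidden degree*, and product kernels have degree one. Shin (2013) found normal forms for degree two, proposed to tune their parameters by grid search, and left degree three for future work. On positive definiteness, the theory offers a sufficient condition, which requires nonnegative structure constants. It does not identify all the admissible parameters.

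Up to which hidden degree does an exact test exist? One might expect to get well beyond two. The simplest kernels of degree three are combinations such as $\kappa_A+\kappa_B-\kappa_C$, which ignore the order of the positions and have only three terms. Indeed, for incomparable $A,B\succ0$ and for $C\succeq0$, the results of Frenkel et al. (2025) imply that this kernel is positive definite exactly when $C$ lies below a weighted geometric mean of $A$ and $B$.

On the other hand, the test must fail at some degree. Partitionable kernels are rational kernels (Cortes et al., 2004), and their Gram matrices are what physicists call matrix product operators. Positivity of such operators is undecidable (Kliesch et al., 2014), also in the periodic form with bond dimension seven (De las Cuevas et al., 2016). These proofs use diagonal Gram matrices and place the computation in a weighted automaton with six or more states. Rote (2024) discusses six states as the limit of that method. Bell (2019) obtains undecidability for automata with commuting transitions from Hilbert's tenth problem, with many more states.

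Our main theorem (Theorem 1) asserts that positive definiteness is undecidable already for $\kappa_I+\kappa_B-\kappa_C$. The automaton of this kernel has three states and no transitions between distinct states, so the computation has to take place in the spectra of the Gram matrices. We first encode a Diophantine equation in a long signed sum of tensor powers. We then compress the sum to three terms, preserving the sign of the smallest eigenvalue *at every string length simultaneously*. The compression borrows the idea of perturbation gadgets from Kempe et al. (2006). The new difficulty is that one fixed perturbation of the characters must work for all tensor powers.

The same method shows that indefinite character-wise kernels are not the cause. With four terms, all of them can be taken positive definite.

Finally, we show that three is the exact threshold. Theorem 2 characterizes the positive definite kernels of hidden degree at most two, and Theorem 3 decides positive definiteness for all two-state automata.

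## 2. Partitionable kernels and their Gram matrices

In this section, we recall the definitions of Shin (2011; 2013) and translate them into matrix terms.

Let $\Sigma$ be a finite alphabet. An *integral kernel* $\kappa$ is a real function on pairs of strings of equal length $k\ge0$. Its Gram matrices are $H_k=(\kappa(x,y))_{x,y\in\Sigma^k}$, and it is *positive definite* if $H_k\succeq0$ for all $k$. The notation $\succeq0$ includes symmetry, or Hermitian symmetry for complex matrices.

**Definition 1** *A row vector $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_n)$ of integral kernels is a* partitionable family *if there are real matrices $Q_1,\dots,Q_n$ with*

$$\kappa_i(xx',yy')=\boldsymbol\kappa(x,y)\,Q_i\,\boldsymbol\kappa(x',y')^{\mathsf T}$$

*whenever $|x|=|y|$ and $|x'|=|y'|$. The* hidden degree *of a nonzero kernel is the least size of such a family containing it.*

A kernel is given to an algorithm as a rational combination of the members of a family. The family is specified by its $Q_i$ and its values at lengths $0$ and $1$, all rational.

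**Example 1** *The Gram matrices of $\kappa_A$ are the tensor powers $A^{\otimes k}$. Any $n$ product kernels form a partitionable family, and an invertible linear change of the members preserves this property. Hence $\sum_{j=1}^nc_j\kappa_{A_j}$ has hidden degree at most $n$.*

The next proposition transfers our results from the inner kernel to the mapping kernel.

**Proposition 1** *Let $M_{x,y}$ consist of all pairs of equally long subsequences, counted with their positions. Then $K$ in Formula (1) is positive definite if and only if $\kappa$ is.*

*Proof.* Let $S(x,u)$ count the occurrences of $u$ as a subsequence of $x$. On strings of length at most $n$, the Gram matrix of $K$ is $S(H_0\oplus\dots\oplus H_n)S^{\mathsf T}$. When strings are ordered by length, $S$ is triangular with unit diagonal, and hence invertible. □

## 3. Undecidability at hidden degree three

### 3.1. The main theorem

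Let $\mathbb N=\{0,1,\dots\}$. For $p\in\mathbb Z[n_1,\dots,n_m]$, we put

$$L_p=\{k\ge1\mid p(n)=0\text{ for some }n\in\mathbb N^m\text{ with }n_1+\dots+n_m=k\}.$$

**Theorem 1** *From $p$, one can compute the following.*

1. *Symmetric rational matrices $B,C$ such that, for every $k\ge0$,*
$$I+B^{\otimes k}\succeq C^{\otimes k}\iff k\notin L_p .$$
2. *A rational matrix $A\succeq0$ and rational orthogonal projections $P_1,P_2$ such that, for every $k\ge0$,*
$$I+A^{\otimes k}\succeq P_1^{\otimes k}+P_2^{\otimes k}\iff k\notin L_p .$$

*Positive definiteness is undecidable both for $\kappa_I+\kappa_B-\kappa_C$ and for $\kappa_I+\kappa_A-\kappa_{P_1}-\kappa_{P_2}$, even over a suitable fixed alphabet.*

**Example 2** *For $p=n_1+n_2+n_3-(n_2+2)(n_3+2)$, the set $L_p$ consists of the composite numbers. Thus, for some kernel $\kappa_I+\kappa_B-\kappa_C$, the Gram matrix at length $k\ge2$ is positive semidefinite exactly when $k$ is prime.*

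The second assertion concerns hidden degree two. The kernels $\kappa_I+\kappa_A$ and $\kappa_{P_1}+\kappa_{P_2}$ are positive definite and belong to Type I of Shin (2013). Their difference is positive definite exactly when the unit ball of the first reproducing kernel Hilbert space contains that of the second (Aronszajn, 1950). Hence this inclusion is undecidable.

### 3.2. Preliminaries

We assume $k\ge1$ and abbreviate $M^{\otimes k}$ to $\hat M$. Norms are Euclidean or operator norms, so $\|\hat M\|=\|M\|^k$. We identify a quadratic form on a Euclidean space with its symmetric operator.

**Definition 2** *A sequence $(X_k)_{k\ge1}$ of symmetric operators* encodes *a set $L$ with* margin *$\eta>0$ if the smallest eigenvalue of $X_k$ is at most $-\eta^k$ for $k\in L$, and at least $\eta^k$ for $k\notin L$.*

Our starting point is the following lemma, proved in Appendix A.

**Lemma 1** *From $p$, one can compute signs $\varepsilon_j=\pm1$ and rational $d\times d$ matrices $A_j$ such that $X_k=\sum_{j=1}^{\ell}\varepsilon_j\hat A_j$ is symmetric and encodes $L_p$ with margin $1$.*

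*Moreover, there is a computable sequence of polynomials $p_t$, for which $d$ and $\ell$ can be taken independent of $t$, such that $L_{p_t}\neq\emptyset$ if and only if the $t$-th Turing machine halts.*

Each step of the compression uses a small rational parameter $\rho>0$. We write $O(\rho^a)$ for a quantity of norm at most $K\rho^a$, and $O(\rho^a)^k$ for one of norm at most $(K\rho^a)^k$. These bounds must hold for all $k\ge1$ and all $\rho\le1/K$. The constant $K$ may depend on data fixed before $\rho$, but never on $\rho$ or $k$. In every use below, it is computable from those data. Since $k\ge1$, fixed multiples and finite sums of $O(\rho^a)^k$ are again $O(\rho^a)^k$.

The next lemma is a variant of the projection lemma of Kempe et al. (2006).

**Lemma 2** *Let $(X_k)$ encode $L$ with a known margin. Let $H_k$ be symmetric operators, and let $Y_k$ be linear maps from the space of $X_k$ to that of $H_k$, both depending on $\rho$. Assume that, for fixed integers $c,e\ge1$, a fixed rational $\gamma>0$ and all small $\rho$:*

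1. *$Y_k^{\mathsf T}H_kY_k=c\rho^{ek}X_k+O(\rho^{e+1})^k$;*
2. *$Y_k=O(1)$ and $\|H_kY_k\|^2=O(\rho^{e+1})^k$;*
3. *there is a subspace $\mathcal R_k$ such that $\operatorname{im}Y_k+\mathcal R_k$ is the whole space and $w^{\mathsf T}H_kw\ge\gamma\|w\|^2$ on $\mathcal R_k$.*

*Then one can compute a value of $\rho$, and a margin, with which $(H_k)$ encodes $L$. Every smaller $\rho$ also works, with its own margin.*

*Proof.* Write $z=Y_kv+w$ with $w\in\mathcal R_k$. Bounding the cross term by the inequality of arithmetic and geometric means gives

$$z^{\mathsf T}H_kz\ \ge\ v^{\mathsf T}Y_k^{\mathsf T}H_kY_kv-\tfrac2\gamma\|H_kY_k\|^2\|v\|^2+\tfrac\gamma2\|w\|^2 .$$

Choose $K$ so that $\|Y_k\|\le K$, and so that the norm of the error in Condition 1 plus $\frac2\gamma\|H_kY_k\|^2$ is at most $(K\rho^{e+1})^k$. Let $\eta$ be the given margin and put $\theta=\rho^e\eta$. Take $\rho$ so small that $K\rho\le\eta/2$ and $\theta\le\min(1,\gamma)$. Then $(K\rho^{e+1})^k\le\theta^k/2$.

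If $k\notin L$, we obtain

$$z^{\mathsf T}H_kz\ge\tfrac12\theta^k(\|v\|^2+\|w\|^2)\ge\frac{\theta^k}{2+2K^2}\|z\|^2 .$$

If $k\in L$, take a unit vector $v$ with $v^{\mathsf T}X_kv\le-\eta^k$. Then $z=Y_kv$ satisfies $z^{\mathsf T}H_kz\le-\theta^k/2$ and $\|z\|\le K$. Hence $\theta/(2+2K^2)$ is a margin. □

A small perturbation of a matrix usually has a large effect on its high tensor powers. The following situation is an exception.

**Lemma 3** *Let $M=M'\oplus M''$ and $M_0=M'\oplus0$ with respect to an orthogonal decomposition, where $\|M'\|,\|M''\|\le1$. Then $\|\hat M-\hat M_0\|\le\|M''\|$ for all $k$.*

*Proof.* Apart from a zero block, the difference is an orthogonal direct sum of tensor products of copies of $M'$ and $M''$. Each has at least one factor $M''$. □

The last lemma keeps all matrices rational.

**Lemma 4** *Every rational $d\times d$ matrix $M\succ0$ equals $Z^{\mathsf T}Z$ for a computable rational $4d\times d$ matrix $Z$. For every rational $d\times d$ matrix $G$ with $\|G\|\le\frac12$, one can compute rational $8d\times d$ matrices $V_1,V_2,W_1,W_2$ of norm at most $2$ with*

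$$V_i^{\mathsf T}V_i=I,\qquad V_1^{\mathsf T}V_2=G,\qquad W_i^{\mathsf T}V_j=\delta_{ij}I .$$

*Proof.* Diagonalize $M$ by a rational congruence, and write each diagonal entry as a sum of four rational squares. For the second assertion, factor $M=\begin{bmatrix}I&G\\G^{\mathsf T}&I\end{bmatrix}$ in this way, and put $[V_1\ V_2]=Z$ and $[W_1\ W_2]=ZM^{-1}$. □

### 3.3. A proof of Theorem 1

Both inequalities hold at $k=0$. For $k\ge1$, we apply Lemma 2 three times. The parameter $\rho$ of each step is fixed before the next step begins.

**Step 1: From many terms to a fixed pattern.** We construct rational matrices $J_1,J_2,G,N$, where $J_1,J_2$ are symmetric involutions and $N\succ0$, with the following property. For both signs $s=\pm1$, the forms

$$q_k(x_1,x_2)=\|x_1\|^2+\|x_2\|^2-2x_1^{\mathsf T}\hat Gx_2-x_1^{\mathsf T}\hat Nx_1-x_2^{\mathsf T}\hat Nx_2 \tag{2}$$

encode $L_p$ when restricted to

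$$\mathcal S_k^s=\{(x_1,x_2)\mid \hat J_1x_1=sx_1,\ \hat J_2x_2=-sx_2\}.$$

Take $X_k=\sum_{j=1}^\ell\varepsilon_j\hat A_j$ from Lemma 1. Scaling all $A_j$ by one positive rational changes only the margin, so we may assume $\sum_j\|A_j\|^2<1$.

Let $\nu=4\ell+6$. On the vertices $0,\dots,\nu-1$ of a cycle, consider

$$\sigma=(0\ 1)(2\ 3)\cdots(\nu-2\ \ \nu-1),\qquad \tau=(1\ 2)(3\ 4)\cdots(\nu-1\ \ 0).$$

They generate a dihedral group of order $\nu$, which acts simply transitively on the vertices. On $\mathbb R^\nu\otimes\mathbb R^d$, let $J_1$ and $J_2$ permute the blocks by $\sigma$ and $\tau$, and let $\Pi$ project onto block $0$.

Put $b_j=4j+1-\varepsilon_j$. Let $E$ be the block matrix with

$$E_{22}=\rho^2I,\qquad E_{ii}=\rho^4I\ \ (i\ne0,2),\qquad E_{2,b_j}=E_{b_j,2}^{\mathsf T}=\rho^3A_j,$$

and all other blocks zero. We define

$$G=(I-\Pi)+\rho^2\Pi,\qquad N=\Pi+E .$$

The Schur complement at block $2$ is $\rho^2(I-\sum_jA_jA_j^{\mathsf T})\succ0$, so $N\succ0$.

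We regard $x_1,x_2$ as functions of a tuple $\omega$ of $k$ vertices, with values in $(\mathbb R^d)^{\otimes k}$. Call $\omega$ *free* if no entry is $0$, and *mixed* if some but not all entries are $0$. At $\rho=0$, Formula (2) becomes

$$q_k^0=\sum_{\omega\text{ free}}\|x_1(\omega)-x_2(\omega)\|^2+\sum_{\omega\text{ mixed}}\big(\|x_1(\omega)\|^2+\|x_2(\omega)\|^2\big).$$

We determine its null space in $\mathcal S_k^s$. For a null vector, $x_1$ and $x_2$ agree except possibly at $(0,\dots,0)$, and both vanish at mixed tuples. On nonconstant tuples, $\|x_1(\omega)\|$ is therefore invariant under the entrywise action of both $\sigma$ and $\tau$. Every orbit of nonconstant tuples contains a mixed tuple, obtained by moving the first entry to $0$. Hence a null vector is supported on the constant tuples $\bar\imath=(i,\dots,i)$.

Following the constraints around the cycle, we find that the null space is the image of the map $Y_k:v\mapsto(x_1,x_2)$ given by

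$$x_1(\bar\imath)=\psi_iv,\qquad x_2(\bar\imath)=\psi_iv\ \ (i\neq0),\qquad x_2(\bar0)=-v,$$

where $\psi_{2j}=(-1)^j$ and $\psi_{2j+1}=s(-1)^j$. The last equation holds because $\nu\equiv2\pmod4$. Note that $\psi_2=-1$, $\psi_{b_j}=\varepsilon_j$ and $\|Y_k\|=\sqrt{2\nu}$.

The space $\mathcal S_k^s$ and the form $q_k^0$ split orthogonally over the orbits of tuples and the coordinates of $(\mathbb R^d)^{\otimes k}$. The first entry identifies each orbit with the cycle. A summand is then determined by $s$ and by which of its $\nu$ tuples are free or mixed. Thus all summands come from a finite list independent of $k$, and the nonzero eigenvalues have a computable positive lower bound $2\gamma$. By Lemma 3, $q_k-q_k^0=O(\rho^2)$. So Condition 3 holds with $\mathcal R_k$ the orthogonal complement of $\operatorname{im}Y_k$ in $\mathcal S_k^s$.

On vectors supported on constant tuples, $\hat G-(I-\Pi)^{\otimes k}$ acts as $\rho^{2k}\hat\Pi$, and $\hat N-\hat\Pi$ acts as $\hat E$. Both are $O(\rho^2)^k$, which gives Condition 2 with $e=3$. Finally,

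$$\begin{aligned}
q_k(Y_kv)&=2\rho^{2k}\|v\|^2-2\sum_{i,i'\ne0}\psi_i\psi_{i'}\,v^{\mathsf T}E_{ii'}^{\otimes k}v\\
&=4\rho^{3k}\,v^{\mathsf T}X_kv-2(\nu-2)\rho^{4k}\|v\|^2 .
\end{aligned}$$

This is Condition 1 with $c=4$. We fix $\rho$ by Lemma 2, small enough for both signs $s$.

**Step 2: From the fixed pattern to three terms.** Let $d$ now denote the size of $J_1,J_2,G,N$, and let $\rho$ be a new parameter. Throughout this step, $\{i,j\}=\{1,2\}$.

We work in an orthogonal sum $\mathcal U_0\oplus\mathcal U_1\oplus\mathcal U_2$ of coordinate spaces of dimensions $8d,4d,4d$. Lemma 4 gives $V_1,V_2,W_1,W_2$, with columns in $\mathcal U_0$, such that $V_1^{\mathsf T}V_2=\rho^2G$. Put

$$T_i=V_iJ_iV_i^{\mathsf T},\qquad B_i'=T_i+W_j\big(\rho^2J_j-V_j^{\mathsf T}T_iV_j\big)W_j^{\mathsf T}.$$

We have $B'_iV_j=O(\rho^2)$ and $N\succ0$. For small $\rho$, Lemma 4 therefore gives a rational $Z_i$, with columns in $\mathcal U_i$, such that

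$$Z_i^{\mathsf T}Z_i=\rho^2N-(B_i'V_j)^{\mathsf T}(B_i'V_j).$$

In particular, $Z_i=O(\rho)$. We define the symmetric rational matrices

$$B_i=B_i'+Z_iW_j^{\mathsf T}+W_jZ_i^{\mathsf T}.$$

Direct multiplication gives

$$B_iV_i=V_iJ_i,\qquad B_iV_j=B_i'V_j+Z_i,\qquad B_iZ_i=W_jZ_i^{\mathsf T}Z_i,\qquad B_jZ_i=0 .$$

Since the three summands of the space are orthogonal, it follows that

$$V_j^{\mathsf T}B_iV_j=\rho^2J_j,\qquad V_j^{\mathsf T}B_i^2V_j=\rho^2N,\qquad V_i^{\mathsf T}B_jB_iV_j=O(\rho^4), \tag{3}$$

$$B_iV_j=O(\rho),\qquad B_i^2V_j=O(\rho^2),\qquad B_jB_iV_j=O(\rho^2). \tag{4}$$

Also, $B_i-T_i$ is symmetric, vanishes on $\operatorname{im}V_i$, and is $O(\rho)$. Hence $\|B_i\|\le1$ for small $\rho$, and Lemma 3 gives

$$\hat B_i=\hat T_i+O(\rho). \tag{5}$$

Fix $s=\pm1$, put $s_1=s$ and $s_2=-s$, and let

$$H_k=I-s_1\hat B_1-s_2\hat B_2 .$$

For a unit vector $(x_1,x_2)\in\mathcal S_k^s$, define the linear map $Y_k$ by

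$$Y_k(x_1,x_2)=z_1+z_2,\qquad z_j=\hat V_jx_j+s_i\hat B_i\hat V_jx_j .$$

From $\hat B_j\hat V_jx_j=s_j\hat V_jx_j$, we get $H_k\hat V_jx_j=-s_i\hat B_i\hat V_jx_j$. The second summand of $z_j$ is chosen to cancel this term. Using $s_is_j=-1$ and Formula (4),

$$H_kz_j=(\hat B_j\hat B_i-\hat B_i^2)\hat V_jx_j=O(\rho^2)^k .$$

This gives Condition 2 with $e=2$.

The second summand of each $z_j$ is $O(\rho)^k$, so its inner products with $H_kz_1$ and $H_kz_2$ are $O(\rho^3)^k$. Moreover, $V_j^{\mathsf T}B_jB_iV_j=\rho^2J_j^2=\rho^2I$ and $V_i^{\mathsf T}B_i^2V_j=V_i^{\mathsf T}V_j$. Together with Formula (3), this yields

$$\begin{aligned}
z_j^{\mathsf T}H_kz_j&=\rho^{2k}\big(\|x_j\|^2-x_j^{\mathsf T}\hat Nx_j\big)+O(\rho^3)^k,\\
z_1^{\mathsf T}H_kz_2&=-\rho^{2k}x_1^{\mathsf T}\hat Gx_2+O(\rho^3)^k .
\end{aligned}$$

Thus $Y_k^{\mathsf T}H_kY_k=\rho^{2k}q_k+O(\rho^3)^k$ on $\mathcal S_k^s$, which is Condition 1.

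For Condition 3, define $Y_k^0(x_1,x_2)=\hat V_1x_1+\hat V_2x_2$ on $\mathcal S_k^s$, and let $\mathcal R_k=(\operatorname{im}Y_k^0)^\perp$. The operator $(Y_k^0)^{\mathsf T}Y_k=I+O(\rho)$ is invertible, so $\operatorname{im}Y_k+\mathcal R_k$ is the whole space.

For $w\in\mathcal R_k$, the vector $\hat V_i^{\mathsf T}w$ is orthogonal to the $s_i$-eigenspace of the symmetric involution $\hat J_i$. It therefore lies in the $(-s_i)$-eigenspace, and

$$-s_i\,w^{\mathsf T}\hat T_iw=\|\hat V_i^{\mathsf T}w\|^2\ge0 .$$

By Formula (5), $w^{\mathsf T}H_kw\ge\frac12\|w\|^2$ for small $\rho$.

Lemma 2 now applies for both signs. With $B=B_2$ and $C=B_1$, both sequences $I\pm(\hat B-\hat C)$ encode $L_p$, and $\|B\|,\|C\|\le1$. This proves the first assertion.

**Step 3: From three terms to four positive semidefinite terms.** The sequence

$$X_k'=\begin{bmatrix}I&\hat B-\hat C\\ \hat B-\hat C&I\end{bmatrix}$$

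encodes $L_p$, since it is orthogonally equivalent to the direct sum of the two sequences of Step 2.

For a new parameter $\rho$, take new matrices $V_i,W_i$ from Lemma 4 with $V_1^{\mathsf T}V_2=\rho C$. Put

$$P_i=V_iV_i^{\mathsf T},\qquad A=\rho\,[W_1\ W_2]\begin{bmatrix}I&B\\B&I\end{bmatrix}[W_1\ W_2]^{\mathsf T}.$$

The $P_i$ are orthogonal projections, and $A\succeq0$ because $\|B\|\le1$. Let

$$H_k=I+\hat A-\hat P_1-\hat P_2,\qquad Y_k=[\hat V_1\ \hat V_2],\qquad \Delta=\rho^k\begin{bmatrix}0&\hat C\\\hat C&0\end{bmatrix}.$$

Then $\hat P_1+\hat P_2=Y_kY_k^{\mathsf T}$ and $Y_k^{\mathsf T}Y_k=I+\Delta$. Hence $H_kY_k=\hat AY_k-Y_k\Delta=O(\rho)^k$, and

$$Y_k^{\mathsf T}H_kY_k=\rho^k\begin{bmatrix}I&\hat B\\\hat B&I\end{bmatrix}-\Delta-\Delta^2=\rho^kX_k'+O(\rho^2)^k .$$

On $(\operatorname{im}Y_k)^\perp$, we have $w^{\mathsf T}H_kw\ge\|w\|^2$. Lemma 2 with $e=1$ proves the second assertion.

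The sizes of all constructed matrices depend only on the numbers $d$ and $\ell$ of Lemma 1. Applied to $p_t$, the construction therefore gives kernels over a fixed alphabet that are positive definite exactly when the $t$-th machine does not halt. □

## 4. How to check kernels of hidden degree two

### 4.1. A necessary and sufficient condition

We first put the normal forms of Shin (2013) into a shape suited to Gram matrices. For a partitionable family with at most two members, give the span of the vectors $\boldsymbol\kappa(x,y)$ the product $u\cdot v=(uQ_iv^{\mathsf T})_i$. By Definition 1, concatenation becomes multiplication. The span is thus an associative algebra of dimension at most two, whose unit is the value on the empty strings.

If nonzero, this algebra is isomorphic to $\mathbb R$, $\mathbb R\times\mathbb R$, $\mathbb C$ or $\mathbb R[\epsilon]/(\epsilon^2)$. So every linear combination of the members has one of the forms in Table 1, with degenerate cases assigned to the first row.

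*Table 1.* Forms of Gram matrices. All data are real, except in the third row.

| Form | $H_k$ | Additional condition |
|---|---|---|
| Product | $aA^{\otimes k}$ | None |
| Split | $aA^{\otimes k}+bB^{\otimes k}$, with $ab\ne0$, $A\ne B$ | Either $a,b>0$ and $A,B\succeq0$; or, possibly after exchanging the terms, $a>0$ and $A\pm B\succeq0$ |
| Complex | $aA^{\otimes k}+\bar a\bar A^{\otimes k}$, with $a\ne0$, $A\neq\bar A$ | $a\in\mathbb R$ and $A\succeq0$ |
| Derivative | $aA^{\otimes k}+\sum_{i=1}^kA^{\otimes(i-1)}\otimes B\otimes A^{\otimes(k-i)}$, with $B\ne0$ | $A,B\succeq0$ |

**Theorem 2** *A kernel of hidden degree at most two is positive definite if and only if $H_0\ge0$, $H_1\succeq0$, and the additional condition in Table 1 holds. Given a family with at most two members, this can be decided in polynomial time.*

*Proof.* The product form is immediate.

Sufficiency is clear, except for the second alternative of the split form. There, $B=A^{1/2}TA^{1/2}$ for a symmetric contraction $T$ vanishing on $\ker A$. The set $\{t\in[-1,1]\mid a+bt\ge0\}$ is an interval containing $0$ and $1$, so it is closed under multiplication. It contains the eigenvalues of $T$, because $H_1\succeq0$. Hence $aI+bT^{\otimes k}\succeq0$, and $H_k\succeq0$.

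For necessity, we treat the split and complex forms together, with $(b,B)=(\bar a,\bar A)$ in the latter. For a complex vector $\xi$, put $\alpha=\xi^*A\xi$ and $\beta=\xi^*B\xi$. Testing $H_k$ on $\xi^{\otimes k}$ gives

$$r_k=a\alpha^k+b\beta^k\ge0\qquad(k\ge0).$$

For a dense set of $\xi$, we have $\alpha\ne\beta$. The minimal recurrence polynomial $(t-\alpha)(t-\beta)$ of this real sequence is then real. Nonreal roots would make $r_k$ a positive multiple of $|\alpha|^k\cos(k\theta+\phi)$ with $\theta\notin\pi\mathbb Z$, which takes negative values. So $\alpha,\beta$ are real. By density, $A,B$ are Hermitian, and $r_0,r_1\in\mathbb R$ shows that $a,b$ are real.

Suppose that the coefficients have opposite signs, say $a>0>b$. When $\alpha\neq\beta$, large even $k$ give $|\alpha|\ge|\beta|$. The case $\alpha<0$ is excluded by large odd $k$ if $|\alpha|>|\beta|$, and by $k=1$ if $\beta=-\alpha$. Thus $\alpha\ge|\beta|$, and $A\pm B\succeq0$.

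Otherwise $a,b>0$, since $H_0\ge0$. If the first alternative fails, we may assume $\beta_0=\xi_0^*B\xi_0<0$ for some $\xi_0$. Then $\alpha_0=\xi_0^*A\xi_0>0$, because $H_1\succeq0$. Testing on $\xi_0\otimes\xi^{\otimes k}$ gives the preceding inequalities with coefficients $a\alpha_0>0>b\beta_0$. Again $A\pm B\succeq0$.

In the complex form, $A-\bar A$ is a nonzero Hermitian matrix of trace zero. It is indefinite, so only the first alternative is possible.

For the derivative form, the same test gives $r_k=a\alpha^k+k\alpha^{k-1}\beta\ge0$ for $k\ge1$. Consider the dense set where $\beta\neq0$. If $\alpha=0$, then $\beta=r_1>0$. Otherwise, $r_{k+1}/r_k\to\alpha$ gives $\alpha>0$, and $r_k/(k\alpha^{k-1})\to\beta$ gives $\beta>0$. Hence $A,B\succeq0$.

Finally, the algebra is spanned by the values at lengths $0$ and $1$. The form is found by linear algebra and one quadratic equation. The conditions are a bounded number of semidefiniteness tests over a field of degree at most two over $\mathbb Q$. □

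**Example 3** *In Types II and III of Shin (2013), the pair $(\tilde\kappa_1,\tilde\kappa_2)$ multiplies like $\tilde\kappa_1+\zeta\tilde\kappa_2$, where $\zeta^2=\beta$ and $\zeta^2=\zeta+\beta$, respectively, and $\beta$ is the tuning parameter. Suppose that both character-wise kernels are symmetric and the second is nonzero. If $\zeta$ is not real, we obtain the complex form with a symmetric nonreal $A$, which is not Hermitian. Hence no nonzero combination is positive definite for $\beta<0$ in Type II, or for $\beta<-1/4$ in Type III. A grid search for positive definite kernels can omit these ranges.*

### 4.2. Kernels with two states

An *$n$-state representation* of a kernel consists of vectors $u,v$ of length $n$ and matrices $A_{ij}$, for $1\le i,j\le n$, with

$$H_k=\sum_{j_0,\dots,j_k}u_{j_0}v_{j_k}\;A_{j_0j_1}\otimes\dots\otimes A_{j_{k-1}j_k}.$$

The number $n$ is the bond dimension of the matrix product operator. The kernel $\kappa_I+\kappa_B-\kappa_C$ has a three-state representation, and the threshold is sharp for this measure too.

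**Theorem 3** *Positive definiteness is decidable for kernels given by rational two-state representations.*

The proof is in Appendix B. It uses the fact that cones in the plane are very simple. This fact also underlies the separability theorems for operator Schmidt rank two (Cariello, 2014; De las Cuevas et al., 2019). For two-state probabilistic automata, decidability goes back to Claus (1981).

## 5. Future work

The alphabet in Theorem 1 is fixed but very large, and we do not know what happens for binary or four-letter alphabets. We also leave open whether positive definiteness is decidable for the kernels of degree three that arise as second derivatives of product kernels.

## Appendix A. A proof of Lemma 1

Call a sequence $\sum_j\pm\hat A_j$, with finitely many rational $A_j$, a *power sum*. Power sums are closed under sums, products, transposition, integer multiples, and multiplication by $\mu^k$ for rational $\mu$.

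Choose $r\ge\deg p$ and expand

$$p(n)=\sum_{|\alpha|\le r}\varphi_\alpha\prod_{a=1}^m\binom{n_a}{\alpha_a}.$$

Let $\pi_1,\dots,\pi_m$ be distinct primes, and write $\pi^\alpha=\prod_a\pi_a^{\alpha_a}$. Put $f(y)=\prod_{|\alpha|\le r}(y-\pi^\alpha)$, and interpolate a polynomial $g$ with $g(\pi^\alpha)=\varphi_\alpha$ for $|\alpha|\le r$. After multiplying $p$ by a positive integer, we may assume $g\in\mathbb Z[y]$.

Our matrices are indexed by $\{1,\dots,m\}\times\{0,1\}$, so $d=2m$. Let

$$D=\bigoplus_{a=1}^m\begin{bmatrix}1&0\\0&\pi_a\end{bmatrix},\qquad U=\bigoplus_{a=1}^m\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad F=f(\hat D),\qquad\Gamma=g(\hat D).$$

Compute an integer $\mu$ with $\mu^k\ge2^k(1+2^k\|\Gamma\|^2)$ for all $k\ge1$. This is possible because $\Gamma$ is a power sum. With $w=(\hat U-F)z$, define the symmetric power sum $X_k$ by

$$z^{\mathsf T}X_kz=\|z\|^2-2\|\hat Uz\|^2+2\mu^k\big(\|Fw\|^2+\|\hat U^{\mathsf T}\Gamma w\|^2\big).$$

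An index of $X_k$ is a pair $(x,S)$, where $x\in\{1,\dots,m\}^k$ and $S$ is the set of positions marked $1$. All the matrices are block diagonal with respect to $x$. Fix $x$, let $n$ be its vector of letter counts, and let $\alpha(S)$ count its letters in $S$.

The diagonal entry of $\hat D$ at $S$ is $\pi^{\alpha(S)}$. Hence $F(S)=0$ for $|S|\le r$, and $|F(S)|\ge1$ otherwise. Exactly $\prod_a\binom{n_a}{\alpha_a}$ sets $S$ have $\alpha(S)=\alpha$, so

$$\sum_{|S|\le r}\Gamma(S)=p(n). \tag{6}$$

For $z$ in this block, put $z_0=z(\emptyset)$. Then $\|\hat Uz\|^2=2^kz_0^2$ and $w(S)=z_0-F(S)z(S)$. Furthermore, $\|\hat U^{\mathsf T}\Gamma w\|=|\Lambda|$, where

$$\Lambda=\sum_S\Gamma(S)w(S)=z_0\,p(n)+\sum_{|S|>r}\Gamma(S)w(S).$$

Suppose $p(n)\ne0$. Then $|p(n)|\ge1$, so $|z_0|\le|\Lambda|+\sum_{|S|>r}|\Gamma(S)|\,|F(S)w(S)|$. The Cauchy–Schwarz inequality gives

$$2^kz_0^2\le2^k(1+2^k\|\Gamma\|^2)(\Lambda^2+\|Fw\|^2)\le\mu^k(\Lambda^2+\|Fw\|^2).$$

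Hence $z^{\mathsf T}X_kz\ge\|z\|^2$ on this block.

Suppose $p(n)=0$. Take $z_0=1$, take $z(S)=1/F(S)$ for $|S|>r$, and let the other entries be $0$. Then $Fw=0$, $\Lambda=0$ and $\|z\|^2\le2^k$. So $z^{\mathsf T}X_kz=\|z\|^2-2^{k+1}\le-\|z\|^2$. This proves the first assertion.

For the second, we use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993). It provides an integer polynomial $h(t,n_2,\dots,n_m)$ that has a root in $\mathbb N^{m-1}$ exactly when the $t$-th machine halts. Put

$$p_t=c\big((n_1-1)^2+n_1h(t,n_2,\dots,n_m)^2\big),$$

where $c$ is a positive integer. Its roots in $\mathbb N^m$ are those with $n_1=1$ and $h=0$.

The coefficients of $p_t$ in the binomial basis have the form $\sum_j\varphi_{\alpha,j}t^j$, where $\varphi_{\alpha,j}=0$ for $j\ge1$ unless $\alpha_1=1$. Fix $r$ independently of $t$. Choose $c$ and $g_j\in\mathbb Z[y]$, also independently of $t$, with $g_j(\pi^\alpha)=\varphi_{\alpha,j}$ for $|\alpha|\le r$.

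Let $D_t$ be diagonal, with entry $t$ at the marked letter $1$ and entry $1$ elsewhere. Replace $\Gamma$ by

$$\Gamma=\sum_jg_j(\hat D)\,\hat D_t^{\,j}.$$

For $|S|\le r$ and $\alpha=\alpha(S)$, its entry is $\sum_j\varphi_{\alpha,j}t^{j\alpha_1}=\sum_j\varphi_{\alpha,j}t^j$. Thus Formula (6) holds for $p_t$, and the argument above applies unchanged. Now $t$ and $\mu$ occur only inside the matrices, so the number of terms of $X_k$ does not depend on $t$. □

## Appendix B. A proof of Theorem 3

We use two standard facts on weighted automata (Berstel & Reutenauer, 2011). Over any field, the least number of states of a series is the rank of its Hankel matrix. Also, an $n$-state series is zero if it vanishes on all words shorter than $n$.

Call a representation *Hermitian* if $u,v$ are real and all $A_{ij}$ are Hermitian. For such a representation, put $M(\xi)=(\xi^*A_{ij}\xi)_{i,j}$. We claim that the given kernel is positive definite if and only if it has a Hermitian two-state representation and a closed convex cone $\mathcal K\subseteq\mathbb R^2$ with

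$$v\in\mathcal K,\qquad u^{\mathsf T}\mathcal K\subseteq[0,\infty),\qquad M(\xi)\mathcal K\subseteq\mathcal K\ \text{ for all complex }\xi. \tag{7}$$

Suppose that the kernel is positive definite. Expand the given $A_{ij}$ over $\mathbb C$ in a basis $(E_\mu)$ of Hermitian matrices. The coefficients of $H_k$ in the basis $E_{\mu_1}\otimes\dots\otimes E_{\mu_k}$ form a two-state series in the letters $\mu$. They are real, because $H_k$ is Hermitian. The Hankel matrix is thus real of rank at most two, so the series has a real two-state representation. This yields a Hermitian representation of the kernel.

Let $\mathcal K$ be the closed convex cone generated by all $M(\xi_1)\cdots M(\xi_k)v$ with $k\ge0$. Testing $H_k$ on $\xi_1\otimes\dots\otimes\xi_k$ gives Formula (7).

Conversely, assume Formula (7). In a suitable basis, every closed convex cone in the plane is a product of two sets from $\{0\}$, $[0,\infty)$ and $\mathbb R$. Consider a pair $(R_1,R_2)$ of Hermitian matrices with $(\xi^*R_1\xi,\xi^*R_2\xi)\in\mathcal K$ for all $\xi$. Working coordinatewise in that basis, we can write it as a finite sum of terms $g\otimes P$ with $g\in\mathcal K$ and $P\succeq0$. By Formula (7), this applies to the pair $(\sum_jA_{ij}g_j)_{i=1,2}$ for every $g\in\mathcal K$.

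Define $R_i^{(0)}=v_i$ and $R_i^{(k+1)}=\sum_jA_{ij}\otimes R_j^{(k)}$. By induction, every pair $R^{(k)}$ is such a finite sum. Hence $H_k=\sum_iu_iR_i^{(k)}\succeq0$, and the claim follows.

Two two-state representations define the same kernel if they agree for $k\le3$. Every closed convex cone in the plane is generated by four vectors. The criterion is therefore a first-order sentence over the real numbers, and such sentences are decidable (Tarski, 1951). □
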